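# Inertial Viscosity Algorithms for Nonexpansive Self-Mappings of $L^p$: Polynomial Fluctuation Bounds and the Optimal Exponent for a Fixed Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity algorithms converge strongly but at no uniform rate, so we ask how many times their iterates can move by $\varepsilon$. We consider nonexpansive mappings that have a fixed point and are defined on the whole of a real space $L^p$, where $1<p<\infty$ and $p\ne2$. An inertial viscosity algorithm with weights $1/(1+\sqrt n)$ and inertial terms of size $O(1/n)$ is shown to have at most $C(R/\varepsilon)^{\kappa}$ such fluctuations. Here $R$ measures the initial data, and $C$ and $\kappa$ depend only on $p$ and the contraction constant. The same bound holds for the resolvent curves of m-accretive operators with a zero, which gives a polynomial form of Reich's theorem in $L^p$. For a fixed anchor, a subsequence selected during the run has $O((R/\varepsilon)^{p^*})$ fluctuations, where $p^*=\max\{p,p/(p-1)\}$. This order is optimal on $\ell^p$ among deterministic methods that use only values of the mapping and converge to the same solution.

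**Keywords:** strong convergence; equilibrium problem; viscosity method; accretive operator; sunny nonexpansive retraction; fluctuation bound

## 1. Introduction

Let $X=L^p(\Omega)$ be a real Lebesgue space with $1<p<\infty$. Write $\langle x,y\rangle=\int_\Omega xy$ and $Jx=|x|^{p-2}x$. Let $f:X\to X$ be a contraction with constant $\alpha\in[0,1)$. Given $K\subseteq X$, consider the Equilibrium Problem (EP)

$$\text{find } q\in K \text{ such that } F(q,y):=\langle q-fq,\,J(y-q)\rangle\ge0,\quad\forall y\in K. \tag{1}$$

When $f$ has a constant value $u$, called the *anchor*, we denote the solution by $Q_Ku$. For $p=2$ and closed convex $K$, problem (1) says that $q=P_Kfq$. When $K$ is the fixed point set of a nonexpansive self-mapping of $X$, the mapping $Q_K$ is the sunny nonexpansive retraction onto $K$.

Problem (1) describes the limits of the methods of Browder [1], Halpern [2] and Moudafi [3], and of many later algorithms. For instance, Song [4] studied the Hilbert space scheme

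$$u_n=x_n+\mu_n(x_n-x_{n-1}),\qquad x_{n+1}=S_n\big(\alpha_nfx_n+(1-\alpha_n)z_n\big).$$

Here $z_n$ comes from $u_n$ by a Tseng step for a split equilibrium problem, and $S_n$ is a relaxed demimetric mapping. The iterates converge strongly to the solution of (1) on the common solution set.

Such theorems have no uniform rate of convergence; see Neumann [5] for computability obstructions. A natural substitute is a bound on the number of *$\varepsilon$-fluctuations* [6]. For a sequence or curve $(x_t)$, this number $\mathcal N_\varepsilon(x_t)$ is the supremum of all $N$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N\quad\text{with}\quad\|x_{t_i}-x_{s_i}\|\ge\varepsilon .$$

For resolvents $T_r$ in a Hilbert space, such a bound is implicit in the proof of Lemma 8 of [4]. The monotonicity inequality used there gives

$$\|T_au-T_bu\|^2\le\|u-T_bu\|^2-\|u-T_au\|^2,\qquad 0<a<b. \tag{2}$$

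The right side telescopes, so there are $O(\varepsilon^{-2})$ fluctuations. This argument goes back to Halpern [2]; see also [7].

Reich [8] proved strong convergence of resolvents in uniformly smooth spaces, and Xu [9] treated the viscosity method there. Inequality (2) is not available in that setting, and the limit is in general not a nearest point. Kohlenbach and Sipoş [10] obtained a rate of metastability for Reich's theorem in uniformly convex and uniformly smooth spaces. Such a rate is weaker information than a fluctuation bound, and theirs is defined by higher-type recursion. Rates of metastability for viscosity schemes are given in [11,12]. For ergodic averages of *linear* contractions, Avigad and Rute [13] obtained polynomial fluctuation bounds. We know of no earlier polynomial bound for general nonexpansive self-mappings of $L^p$ with $p\neq2$.

Motivated by [4,8,10], we find a replacement for (2) in $L^p$. Put $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. For $p\ne2$ we prove the following.

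- Along a decreasing chain of nonexpansive retracts of $X$, the $p^*$-th powers of the increments of $Q_Ku$ have sum at most $C\|Q_{K'}u-u\|^{p^*}$, where $K'$ is the last set (Theorem 1).
- Resolvent curves, viscosity curves and Algorithm 1 below have polynomially many fluctuations whenever a solution exists (Theorem 2).
- For a fixed anchor, the best order attainable by a deterministic method is $\varepsilon^{-p^*}$ (Theorems 3 and 4).

The mappings must be nonexpansive and defined on all of $X$, or on a nonexpansive retract of $X$. We do not treat general demimetric mappings or the linear coupling of [4].

## 2. Preliminaries

From now on $p\ne2$, and $\vartheta=\min\{1,p-1\}=p/p^*$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and $\alpha$.

A set-valued operator $B$ on $X$ is *m-accretive* if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in Bx$ and $v'\in Bx'$, and $I+rB$ is onto for all $r>0$. An example is $B=I-S$ with $S:X\to X$ nonexpansive. We write

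$$T_r=(I+rB)^{-1},\qquad Z(\tau)=\{x:\ \|v\|\le\tau\text{ for some }v\in Bx\}.$$

**Lemma 1** (see [14,15]). *The following hold:*

1. *On every ball, with constants that also depend on its radius,*
$$\|Jx-Jy\|_{p'}\le C\|x-y\|^{\vartheta},\qquad\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^{\max\{p,2\}}.$$
*The balls here are centered at $0$, and the last exponent may be replaced by $p^*$.*
2. *$T_r$ is nonexpansive and $\operatorname{Fix}(T_r)=B^{-1}0$. Moreover, $\|T_rx-T_sx\|\le(1-s/r)\|x-T_rx\|$ for $0<s\le r$.*

In particular, $F$ is $\vartheta$-Hölder continuous in each variable on bounded sets.

**Definition 1.** A function $\Psi:\mathbb R^n\to\mathbb R$ is a *mean* if it is nondecreasing in each variable and
$$\Psi(\lambda a+t\mathbf 1)=\lambda\Psi(a)+t,\qquad\forall a\in\mathbb R^n,\ \lambda,t\in\mathbb R.$$
Means act pointwise on tuples of elements of $X$. A set $K\subseteq X$ is *stable* if it is closed under all means. The *hull* of $x_1,\dots,x_n\in X$ is the set of all $\Psi(x_1,\dots,x_n)$ with $\Psi$ a mean.

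Every mean lies between the smallest and the largest of its arguments, and satisfies

$$\Psi(a)-\Psi(a')\le\max_i(a_i-a_i'). \tag{3}$$

Compositions and pointwise limits of means are means. Hence hulls are stable. They are also compact, by the Arzelà–Ascoli theorem and dominated convergence.

Convex combinations are means, and so is the median $\operatorname{med}$ of three numbers. For a probability vector $w$, the *barycenter* $b_w(a)$ is the unique root $b$ of
$$\sum_iw_iJ(b-a_i)=0.$$
It is a mean, and it is continuous in $w$. Every convex combination of two numbers is a barycenter.

**Definition 2.** The coordinate functions are *formulas of depth $0$*. If $\Psi_1,\Psi_2,\Psi_3$ are formulas of depth at most $d$, then $b_w(\Psi_1,\Psi_2,\Psi_3)$ is a *formula of depth at most $d+1$*.

**Lemma 2.** *The following hold:*

1. *$F(x,y)+F(y,x)\le-(1-\alpha)\|x-y\|^p$. Hence (1) has at most one solution $q$, and*
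$$\|q-y\|\le\|y-fy\|/(1-\alpha),\qquad\forall y\in K.$$
2. *If $K$ is nonempty, compact and stable, then (1) has a solution.*
3. *$Q_K$ is nonexpansive wherever it is defined.*

**Proof.** (1) The sum equals $-\|x-y\|^p+\langle fx-fy,J(x-y)\rangle$. For a solution $q$, it follows that $(1-\alpha)\|q-y\|^p\le-F(y,q)$. This gives both remaining assertions.

(2) Take $y_1,\dots,y_m\in K$ and put $x(w)=b_w(y_1,\dots,y_m)\in K$. Then $\sum_iw_iF(x(w),y_i)=0$. Thus every $w$ in the simplex lies in one of the closed sets $\{w:F(x(w),y_i)\ge0\}$ with $w_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point. Compactness of $K$ completes the argument.

(3) For $q=Q_Ku$ and $q'=Q_Ku'$, adding the two defining inequalities gives $\|q-q'\|^p\le\langle u-u',J(q-q')\rangle$. $\square$

## 3. Main Results

Let $B$ be m-accretive with $B^{-1}0\ne\emptyset$. The *viscosity curve* is defined by
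$$v(r)=T_rfv(r),\qquad r>0.$$
For $f\equiv u$, it is the resolvent curve $T_ru$. Fix $u\in X$ and $\xi>0$, and put
$$R=\operatorname{dist}(u,B^{-1}0)+\|u-fu\|+\xi .$$

For the algorithms, we take $B=I-S$ with $S:X\to X$ nonexpansive, and impose the following conditions:

- **(C1)** $\alpha_n=1/(1+\sqrt n)$;
- **(C2)** $\mu_n\in[0,1]$ and $\mu_n\|x_n-x_{n-1}\|\le\xi/n$.

> **Algorithm 1: The inertial viscosity algorithm.**
>
> **Initialization:** Put $x_0=x_1=u$.
>
> **Step 1.** Compute $u_n=x_n+\mu_n(x_n-x_{n-1})$.
>
> **Step 2.** Compute $x_{n+1}=\alpha_nfx_n+(1-\alpha_n)Su_n$. Increase $n$ by one and go to Step 1.

> **Algorithm 2: The anchored algorithm with a stagnation test.**
>
> **Initialization:** Run Algorithm 1 with $f\equiv u$. Put $n_0=1$ and $k=1$.
>
> **Step 1.** Find the least integer $m_k>n_{k-1}$ such that $n_k:=4^{k^3}m_k$ satisfies $\|x_{n_k}-x_{m_k}\|\le2^{-k}\xi$.
>
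> **Step 2.** Output $y_k=x_{n_k}$. Increase $k$ by one and go to Step 1.

Our first three lemmas show that a mean of approximate zeros of $B$ is close to an approximate zero. The underlying rigidity of nonexpansive retracts for $p\ne2$ comes from the work of Beauzamy and Maurey [16] and Davis and Enflo [17]. We need a quantitative version, which we obtain from amplification in the manner of Moore and Shannon [18] and the interpolation argument of Baker and Pixley [19].

**Lemma 3.** *For $0<\eta\le1/2$, there is a formula $\Psi$ in three variables, of depth at most $C\log^3(1/\eta)$, such that*
$$|\Psi(a)-\operatorname{med}(a)|\le\eta\,(\max a-\min a).$$

**Proof.** Call $(\Psi(e_1),\Psi(e_2),\Psi(e_3))\in[0,1]^3$ the *signature* of $\Psi$. If $a_1\le a_2\le a_3$, then
$$a_2-(a_2-a_1)\Psi(e_1)\le\Psi(a)\le a_2+(a_3-a_2)\Psi(e_3),$$
and similarly for the other orders. It therefore suffices to find a signature in $[0,\eta]^3$.

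Let $O$ be the closure of the set of signatures. It is compact, convex, and closed under coordinatewise barycenters of triples. It contains $e_1,e_2,e_3$ and their barycenter with equal weights, which is
$$(1+2^{1/(p-1)})^{-1}(1,1,1).$$
Since $p\ne2$, this point is not in the plane $a_1+a_2+a_3=1$. Hence $O$ has interior points.

By [20, Theorem 18.8], $O$ is the intersection of its supporting half-spaces at the boundary points where the supporting plane is unique. At such a point the tangent cone is a half-space $\{\langle\nu,\cdot\rangle\ge0\}$. It is closed under coordinatewise barycenters, because these are continuous and commute with translations and dilations. By oddness, so are the opposite half-space and their common boundary $\nu^\perp$.

Suppose that no coordinate of $\nu$ vanishes. A diagonal scaling and a translation then carry $\nu^\perp$ onto the plane $a_1+a_2+a_3=1$, which is not closed under barycenters. This is impossible, so $\nu_i=0$ for some $i$. The supporting half-space contains $e_i$, and hence it contains $0$. Therefore $0\in O$, and some formula has its signature in $[0,1/32]^3$.

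If $\Psi$ has signature $(s_1,s_2,s_3)$, then (3) shows that $\Psi(\Psi(a),a_2,a_3)$ has signature at most $(s_1^2,2s_2,2s_3)$. Apply this operation successively in the first, second and third variables. The depth is multiplied by at most $8$, and a bound $s$ on the signature becomes $16s^2$. After $k$ rounds the depth is at most $C8^k$, and the signature is at most $2^{-2^k}$. $\square$

**Lemma 4.** *Let $\Psi$ be a mean of $n$ variables and let $0<\eta\le1/2$. There is a formula $\Psi'$ of depth at most $Cn\log^4(n/\eta)$ such that $|\Psi(a)-\Psi'(a)|\le\eta\|a\|_\infty$.*

**Proof.** For $a,a'\in\mathbb R^n$ and $\lambda,\lambda'\in\mathbb R$, inequality (3) gives
$$\lambda\Psi(a)+\lambda'\Psi(a')=\Psi(\lambda a)-\Psi(-\lambda'a')\le\max_i(\lambda a_i+\lambda'a_i').$$
So $(\Psi(a),\Psi(a'))$ lies in the convex hull of the points $(a_i,a'_i)$. In other words, some convex combination of the coordinates agrees with $\Psi$ at both $a$ and $a'$.

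Split a set of $m\ge3$ points into three nearly equal parts. The union of any two parts has at most $4m/5$ points. Choose, recursively, a function that agrees with $\Psi$ on each of the three unions. The median of these three functions agrees with $\Psi$ on the whole set.

Apply this to an $\eta/4$-net of $[-1,1]^n$ with at most $(C/\eta)^n$ points. We obtain a mean within $\eta/2$ of $\Psi$ on the cube. It consists of $d_0\le Cn\log(1/\eta)$ layers of medians, applied to convex combinations. Each convex combination is a formula of depth at most $\lceil\log_2n\rceil$.

Replace every median by the formula of Lemma 3 with accuracy $\eta/(4d_0)$. By (3), this adds an error of at most $\eta/2$ on the cube. Homogeneity gives the result. $\square$

**Lemma 5.** *Let $\tau,M>0$ and $0<\eta\le1/2$. Suppose that $x_1,\dots,x_n\in Z(\tau)$ have norm at most $M$. Then every point of their hull is within $\eta M$ of a point of $Z(\Lambda\tau)$, where*
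$$\log\Lambda=Cn^2\log^8(n/\eta).$$

**Proof.** First consider a single barycenter $b=b_w(y_1,y_2,y_3)$, where $\|y_i\|\le1$, $v_i\in By_i$ and $\|v_i\|\le\tau$. Let $b'=T_\lambda b$ with $\lambda\tau\le1$. Since $y_i=T_\lambda(y_i+\lambda v_i)$ and $\|b\|\le3$, we have $\|b'-y_i\|\le5$. Accretivity gives
$$\langle b'-b,J(b'-y_i)\rangle\le5^{p-1}\lambda\tau.$$
As $\sum_iw_iJ(b-y_i)=0$, Lemma 1 yields
$$c\|b'-b\|^{p^*}\le\sum_iw_i\langle b'-b,\,J(b'-y_i)-J(b-y_i)\rangle\le5^{p-1}\lambda\tau .$$
Given $0<\delta\le1$, choose $\lambda\tau$ to be a small constant times $\delta^{p^*}$. Since $(b-b')/\lambda\in Bb'$, we get
$$\|b'-b\|\le\delta,\qquad b'\in Z(C\delta^{-p^*}\tau). \tag{4}$$

For the general case, rescale so that $M=1/(2n)$. Then $\max_i|x_i|$ has norm at most $1/2$. By Lemma 4, a given point of the hull is within $\eta M/2$ of the value of a formula of depth $d\le Cn\log^4(n/\eta)$.

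Put $\delta=4^{-d}\eta M/2$. Evaluate the formula from the inside, applying (4) after every barycenter. By (3) and induction, a subformula of depth $k$ is evaluated with error at most $4^k\delta$. Its computed value therefore lies in the unit ball, so (4) remains applicable. That value also lies in $Z((C\delta^{-p^*})^k\tau)$. Taking $k=d$ proves the lemma. $\square$

Letting $\tau\to0$ and then $\eta\to0$ shows that the fixed point set of a nonexpansive self-mapping of $X$ is stable.

We next construct the replacement for (2). The terms $J(a_{s+1}-a_s)$ do not telescope, so we replace them by superpositions of terms that do. For $\sigma>0$, let

$$\phi_\sigma(t)=\begin{cases}\operatorname{sgn}(t)\,(|t|-\sigma)_+,&p>2,\\ \operatorname{sgn}(t)\min\{|t|,\sigma\},&p<2.\end{cases}$$

A direct integration gives, for $\ell>0$,

$$\int_0^\infty\phi_{\sigma\ell}(t)\,\sigma^{p-3}d\sigma=\frac{\ell^{2-p}Jt}{(p-1)|p-2|}. \tag{5}$$

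Call positive numbers $\ell_0,\dots,\ell_N$ *admissible* if they all equal $1$ when $p>2$, and have sum at most $2$ when $p<2$. Given real numbers $a_0,\dots,a_N$, put $z_N=a_N$ and $t_N=h_N=0$. For $s=N-1,\dots,0$, define

$$t_s=z_{s+1}-a_s,\qquad h_s=\phi_{\sigma\ell_s}(t_s),\qquad z_s=z_{s+1}-h_s .$$

For $p>2$, this recursion is the play operator of hysteresis theory [21]. For $p<2$, it is a rate limiter. Set

$$\Phi_s=\int_0^\infty h_s\,\sigma^{p-3}d\sigma,\qquad\Gamma_s=\int_0^\infty t_sh_s\,\sigma^{p-3}d\sigma\ge0 .$$

Each $z_s$ lies between $z_{s+1}$ and $a_s$, so these integrals converge absolutely by (5).

**Lemma 6.** *For admissible $\ell_s$, the following hold:*

1. $\sum_sa_s\Phi_s\le C|a_N|^p-\frac14\sum_s\Gamma_s$.
2. $\Gamma_s+\Gamma_{s+1}\ge c\min\{\ell_s,\ell_{s+1}\}^{2-p}|a_{s+1}-a_s|^p$.
3. *Let $i\le l$ and $H\ge0$. If $p>2$, let $\lambda=1$. If $p<2$, let $0<\lambda\le\ell_i$, and let $\lambda\le\ell_l$ unless $l=N$. Then*
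$$H\Big|\sum_{s=i}^{l-1}\Phi_s\Big|\le\sum_{s=i}^{l}\Gamma_s+C\lambda^{2-p}\big(H^p+|a_l-a_i|^p\big)+C\lambda^{1-p}H^p\sum_{s=i}^{l-1}\ell_s ,$$
*where the last term is omitted if $p>2$.*

**Proof.** We use the relations $z_s-a_s=t_s-h_s$, $|t_s-h_s|\le|t_s|$ and $h_s^2\le t_sh_s$.

(1) Put $G=\sum_st_sh_s$. For $s<N$,
$$a_sh_s=\tfrac12(z_{s+1}^2-z_s^2)+\tfrac12h_s^2-t_sh_s.$$
Summing gives
$$\sum_sa_sh_s\le E-\tfrac12G,\qquad E:=\tfrac12(a_N^2-z_0^2)\le\min\Big\{\tfrac12a_N^2,\ |a_N|\sum_s|h_s|\Big\}.$$
If $p>2$, then $\sigma|h_s|\le t_sh_s$. Thus $E\le G/4$ for $\sigma\ge4|a_N|$, while $E\le a_N^2/2$ for smaller $\sigma$. If $p<2$, then $\sum_s|h_s|\le2\sigma$, and so $E\le\min\{a_N^2/2,\,2\sigma|a_N|\}$. In both cases, integration against $\sigma^{p-3}d\sigma$ proves the claim.

(2) Let $d=|a_{s+1}-a_s|$ and $\ell=\min\{\ell_s,\ell_{s+1}\}$. For every $\sigma$ we have $d\le|t_s|+|t_{s+1}|$. Hence
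$$t_sh_s+t_{s+1}h_{s+1}\ge(d/2)\,\phi_{\sigma\ell}(d/2),$$
and (5) applies.

(3) We may assume that $i<l$ and $H>0$. Note that $\sum_{s=i}^{l-1}h_s=z_l-z_i$.

Suppose $p>2$. For $\sigma\ge H$, we have $H|h_s|\le t_sh_s$. For $\sigma<H$, we have $|z_s-a_s|\le H$, so $|z_l-z_i|\le|a_l-a_i|+2H$.

Suppose $p<2$. For $\sigma<H/\lambda$, use $|h_s|\le\sigma\ell_s$. For $\sigma\ge H/\lambda$ and $s\in\{i,l\}$, either $|t_s|\le H$ or $|h_s|\ge H$. Thus $H|t_s|\le H^2+t_sh_s$, and
$$H|z_l-z_i|\le H(|a_l-a_i|+2H)+t_ih_i+t_lh_l.$$

In both cases, integrate and use $H^{p-1}|a_l-a_i|\le H^p+|a_l-a_i|^p$. $\square$

**Lemma 7.** *Let $q_0,\dots,q_N,u'\in X$, and form $\Phi_s$ pointwise from $a_i=q_i-u'$. If $q_s,\dots,q_N$ lie in a stable set $K$ and $q_s=Q_Kw$, then*
$$\langle q_s-w,\Phi_s\rangle\ge0.$$

**Proof.** Assume $s<N$. Both $\phi_\sigma$ and $t\mapsto t-\phi_\sigma(t)$ are odd and nondecreasing. Consequently, $\Phi_s$ is an odd, nondecreasing function of
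$$D=(a_{s+1}-a_s,\dots,a_N-a_s).$$
It is continuous by dominated convergence. Rescaling $\sigma$ shows that it is positively homogeneous of degree $p-1$. Write $\Phi_s=Jg(D)$, so that $g$ is homogeneous of degree one.

For large $k$, put
$$g_k(D)=\inf_{D'}\{g(D+D')+k\|D'\|_\infty\},\qquad\hat g_k(D)=\tfrac12\big(g_k(D)-g_k(-D)\big).$$
The function $\hat g_k$ is odd, nondecreasing, homogeneous, and $k$-Lipschitz for the maximum norm. Hence $a_s+\hat g_k(D)/k$ is a mean of $a_s,\dots,a_N$, and $q_s+\hat g_k(D)/k\in K$. Testing the EP at this point gives
$$\langle q_s-w,J\hat g_k(D)\rangle\ge0.$$
Finally, $\hat g_k\to g$ pointwise, and $|\hat g_k(D)|$ is bounded by a fixed multiple of $\|D\|_\infty$. Dominated convergence finishes the proof. $\square$

**Theorem 1.** *Let $K_0\supseteq\dots\supseteq K_N$ be stable sets, for example nonexpansive retracts of $X$. Suppose that $v_s$ solves (1) on $K_s$.*

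1. *If $f\equiv u$, then*
$$\sum_{s=0}^{N-1}\|v_{s+1}-v_s\|^{p^*}\le C\|v_N-u\|^{p^*}.$$
2. *In general, $\mathcal N_\varepsilon(v_s)\le C(\|v_N-fv_N\|/\varepsilon)^{\gamma}$ for some finite $\gamma=\gamma(p,\alpha)$. For constant $f$, one may take $\gamma=p^*$.*

**Proof.** (1) Delete consecutive repetitions, and put $\Delta_s=\|v_{s+1}-v_s\|>0$. Apply Lemmas 6 and 7 with $a_s=v_s-u$, and integrate over $\Omega$. This gives
$$\sum_s\min\{\ell_s,\ell_{s+1}\}^{2-p}\Delta_s^p\le C\|v_N-u\|^p. \tag{6}$$
For $p>2$, this is the assertion.

For $p<2$, let $V=\sum_s\Delta_s^{p'}$ and $\pi_s=\Delta_s^{p'}/V$, with $\pi_{-1}=\pi_N=0$. Choose $\ell_s=\pi_{s-1}+\pi_s$. Since $p'(2-p)+p=p'$, the left side of (6) is at least $V^{p-1}$, as required.

(2) Replace $K_s$ by the hull of $v_s,\dots,v_N$. Then $Q_{K_s}$ is defined everywhere by Lemma 2. If $v_N=fv_N$, all the $v_s$ coincide. Otherwise, rescale so that $\|v_N-fv_N\|=1-\alpha$. Then $\|v_s-v_N\|\le1$.

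*Step 1: Nested partitions.* Let $\beta=(1+\alpha)/2$ and $d_k=\beta^k$. We construct successively finer partitions $\mathcal P_k$ of $\{0,\dots,N\}$ into $M_k$ intervals. Each $I\in\mathcal P_k$ has a center $o_I$ such that $\|v_s-o_I\|\le d_k$ for $s\in I$. The partition $\mathcal P_0$ has one interval, with center $v_N$.

Given $\mathcal P_k$, we freeze the anchor, as in Suzuki [22]. For $s\in I\in\mathcal P_k$, put
$$w_s=fo_I,\qquad q_s=Q_{K_s}w_s.$$
Since $v_s=Q_{K_s}fv_s$, we have $\|q_s-v_s\|\le\alpha d_k$.

Scan each $I$ from left to right. Open a new interval whenever $q_s$ is farther than $(\beta-\alpha)d_k$ from its value at the start of the current interval. Use these starting values as centers. This defines $\mathcal P_{k+1}$.

*Step 2: A lower estimate.* To bound $M_{k+1}$, retain only the first indices of the intervals of $\mathcal P_{k+1}$, and renumber them $0,\dots,n$. Form $\Phi_s$ and $\Gamma_s$ from $a_s=q_s-fv_N$. Note that $\|a_n\|\le3$.

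If $p>2$, let all $\ell_s$ and $\lambda_j$ equal $1$. If $p<2$, let $\lambda_j=2^{j-k-1}/M_j$ for $1\le j\le k+1$. In that case, let $\ell_s$ be the sum of those $\lambda_j$ for which $s$ begins an interval of $\mathcal P_j$. These numbers are admissible.

At least $M_{k+1}-M_k$ increments of $q_s$ exceed $(\beta-\alpha)d_k$. By Lemma 6(2),
$$\mathcal G:=\sum_s\int_\Omega\Gamma_s\ge c\,(M_{k+1}-M_k)M_{k+1}^{\vartheta-1}d_k^p\ge c\,(M_{k+1}^\vartheta-M_k^\vartheta)\,d_k^p. \tag{7}$$

*Step 3: An upper estimate.* For $I\in\mathcal P_j$ with parent $I^+\in\mathcal P_{j-1}$, put $e_I=fo_I-fo_{I^+}$. Then $\|e_I\|\le3d_j$. Moreover, $w_s-fv_N$ is the sum of the $e_I$ over the intervals of levels $1,\dots,k$ that contain $s$. Lemmas 7 and 6(1) give
$$\tfrac14\mathcal G\le C+\sum_{j=1}^k\sum_{I\in\mathcal P_j}\int_\Omega|e_I|\,\Big|\sum_{s\in I}\Phi_s\Big|. \tag{8}$$

For $I\in\mathcal P_j$, let $i$ be its first index. Let $l$ be the first index of the next interval, or $l=n$ if $I$ is last. If $m\le j$ is the largest level at which $i$ and $l$ share an interval, then $\|a_l-a_i\|\le4d_m$. For each $m<j$ there are at most $M_{m+1}$ such $I$, and $m=j$ occurs only for the last interval. Thus
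$$\sum_{I\in\mathcal P_j}\|a_l-a_i\|^p\le C\sum_{m\le j}M_md_m^p.$$

Apply Lemma 6(3) pointwise with $\lambda=\lambda_j$ and $H=L_j|e_I|$, where $L_j=2^{k-j+5}$. If $p<2$, then $\lambda_j^{2-p}M_m\le M_m^{p-1}$ for $m\le j$, and $\lambda_j^{1-p}\le L_jM_j^{p-1}$. In both ranges of $p$, level $j$ therefore contributes to (8) at most
$$\frac{2}{L_j}\mathcal G+CL_j^{p+1}\sum_{m\le j}M_m^\vartheta d_m^p .$$

*Step 4: Conclusion.* We have $\sum_j2/L_j\le1/8$ and $d_m\le2^{k-m}d_k$. Hence (7) and (8) imply
$$M_{k+1}^\vartheta\le C\,\Sigma_k,\qquad\Sigma_k:=\sum_{m=0}^k2^{(2p+1)(k-m)}M_m^\vartheta .$$
It follows that $\Sigma_{k+1}\le(2^{2p+1}+C)\Sigma_k$, and so $M_k\le C^k$.

If $2d_k<\varepsilon$, no $\varepsilon$-fluctuation has both ends in one interval of $\mathcal P_k$. Thus $\mathcal N_\varepsilon(v_s)<M_k$. Taking the least such $k$ proves the bound. The value $\gamma=p^*$ for constant $f$ follows from part (1). $\square$

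We now pass to the viscosity curve. After a translation and a rescaling, we may assume in the proofs that $u=0$ and $R=1$.

**Lemma 8.** *Let $u=0$ and $R=1$. The following hold:*

1. *$\|v(r)\|\le C$, $v(r)\in Z(C/r)$, and $\|v(r)-v(s)\|\le C|\log(r/s)|$.*
2. *$F(v(r),y)\ge-r\tau\|y-v(r)\|^{p-1}$ for $y\in Z(\tau)$.*
3. *Let $0<\eta\le1/2$, and let $q$ solve (1) on the hull of $v(r_1),\dots,v(r_n)$. Then $\|q\|\le C$. Moreover, there is $C_0=C_0(p,\alpha)$ such that*
$$\min_i\log(r_i/r)\ge C_0n^2\log^8(n/\eta)\quad\Longrightarrow\quad F(v(r),q)\ge-\eta .$$
4. *Under (C1) and (C2), Algorithm 1 satisfies $\|x_n-v(\sqrt n)\|\le C/\sqrt n$.*

**Proof.** (1) We have
$$\|v(r)\|\le\|fv(r)\|+\|T_r0\|\le\alpha\|v(r)\|+\|f0\|+2\operatorname{dist}(0,B^{-1}0).$$
Also $(fv(r)-v(r))/r\in Bv(r)$. For $s\le r$, Lemma 1(2) gives
$$(1-\alpha)\|v(r)-v(s)\|\le(1-s/r)\|fv(r)-v(r)\|.$$

(2) This is accretivity at the points $v(r)$ and $y$.

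(3) The norm bound follows from Lemma 2(1). Apply Lemma 5 with relative accuracy $c\eta^{1/\vartheta}$. It gives a bounded point $y$ such that
$$|F(v(r),y)-F(v(r),q)|\le\eta/2,\qquad y\in Z(C\Lambda/\min_ir_i),$$
where $\log\Lambda\le Cn^2\log^8(n/\eta)$. For large $C_0$, part (2) gives $F(v(r),y)\ge-\eta/2$.

(4) The point $v=v(\sqrt n)$ satisfies $v=\alpha_nfv+(1-\alpha_n)Sv$. By (C2) and part (1), the errors $\delta_n=\|x_n-v(\sqrt n)\|$ obey
$$\delta_{n+1}\le\Big(1-\frac{1-\alpha}{2\sqrt n}\Big)\delta_n+\frac Cn .$$
Since $n^{-1/2}-(n+1)^{-1/2}\le n^{-3/2}/2$, induction from $n=\lceil4/(1-\alpha)^2\rceil$ proves the claim. $\square$

**Theorem 2.** *Let $B$ be m-accretive on $L^p$ with $B^{-1}0\ne\emptyset$. Put $\kappa=3\gamma p^*+2$, with $\gamma$ as in Theorem 1. Then*
$$\mathcal N_\varepsilon(v(r))\le C(R/\varepsilon)^\kappa,\qquad\forall\varepsilon>0,$$
*and $v(r)$ converges strongly, as $r\to\infty$, to the solution $q$ of (1) on $B^{-1}0$.*

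*If $B=I-S$ with $S:X\to X$ nonexpansive, and (C1) and (C2) hold, then the sequence of Algorithm 1 satisfies the same bound and converges strongly to $q$. For constant $f$, one may take $\kappa=3(p^*)^2+2$.*

**Proof.** Since the curve is bounded, it suffices to treat $\varepsilon\le1/2$. Put
$$\eta=\tfrac12(1-\alpha)(\varepsilon/2)^p,\qquad N=\lceil C_1\varepsilon^{-\gamma p^*}\rceil,\qquad L=C_0(2N)^2\log^8(2N/\eta),$$
where $C_1$ will be chosen large.

By Lemma 8(1), each fluctuation $(s,t)$ satisfies $\log(t/s)\ge c\varepsilon$. Suppose that there are more than $CNL/\varepsilon$ fluctuations, with $C$ sufficiently large. We can then keep $N$ of them, say $(s_i,t_i)$, such that
$$\log(s_{i+1}/t_i)\ge L.$$

Let $K_i$ be the hull of the points $v(s_k)$ and $v(t_k)$ with $k\ge i$. Let $q_i$ solve (1) on $K_i$. For $i<N$ and $x\in\{v(s_i),v(t_i)\}$, we have $F(q_i,x)\ge0$. Lemma 8(3) gives $F(x,q_{i+1})\ge-\eta$. Therefore
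$$\begin{aligned}(1-\alpha)\|x-q_{i+1}\|^p&\le-F(x,q_{i+1})-F(q_{i+1},x)\\&\le\eta+F(q_i,x)-F(q_{i+1},x)\\&\le\eta+C\|q_i-q_{i+1}\|^\vartheta .\end{aligned}$$

One of the two choices of $x$ is at distance at least $\varepsilon/2$ from $q_{i+1}$. Hence $\|q_i-q_{i+1}\|\ge c\varepsilon^{p^*}$ for every $i<N$. Theorem 1 now gives $N-1\le C\varepsilon^{-\gamma p^*}$, with $C$ independent of $C_1$. This is a contradiction for large $C_1$. Consequently,
$$\mathcal N_\varepsilon(v(r))\le CNL/\varepsilon\le C\varepsilon^{-3\gamma p^*-1}\log^8(1/\varepsilon)\le C\varepsilon^{-\kappa}.$$

In particular, $v(r)$ has a strong limit $q$. Since $\|v(r)-T_1v(r)\|\le C/r$, we have $q\in B^{-1}0$. Lemma 8(2) with $\tau=0$ shows that $q$ solves (1) on this set.

By Lemma 8(4), the iterates are bounded, and $\|x_n-v(\sqrt n)\|\le\varepsilon/4$ for $n\ge C\varepsilon^{-2}$. Thus $x_n\to q$ and
$$\mathcal N_\varepsilon(x_n)\le C\varepsilon^{-2}+\mathcal N_{\varepsilon/2}(v(r)).\qquad\square$$

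**Theorem 3.** *Let $S:X\to X$ be nonexpansive with $\operatorname{Fix}(S)\ne\emptyset$, and assume (C1) and (C2). Then Algorithm 2 is well defined, $y_k\to Q_{\operatorname{Fix}(S)}u$ strongly, and*
$$\mathcal N_\varepsilon(y_k)\le C(R/\varepsilon)^{p^*},\qquad\forall\varepsilon>0,$$
*where $C$ depends only on $p$.*

**Proof.** The sequence $\{x_n\}$ converges by Theorem 2. So every search terminates, and $\{y_k\}$ has the stated limit.

Put $v_k=v(\sqrt{n_k})$ and $v_k'=v(\sqrt{m_k})$. Since $m_k\ge4^{k-1}$, Lemma 8(4) and the stagnation test give
$$\|y_k-v_k\|+\|v_k-v_k'\|\le C2^{-k}. \tag{9}$$

Suppose that $\{y_k\}$ has $2N$ fluctuations of size at least $\varepsilon$. List the endpoints of the last $N$ as $k_1\le\dots\le k_{2N}$. All of them are at least $N$. Let $K_i$ be the hull of $v_{k_i},\dots,v_{k_{2N}}$, and let $q_i=Q_{K_i}u$.

For $l\ge i$, we have $\sqrt{n_{k_l}/m_{k_i}}\ge2^{N^3}$. If $N\ge N_0(p)$, Lemma 8(3) therefore applies with $\eta=N^{-p}$. It gives $F(v'_{k_i},q_i)\ge-N^{-p}$. Enlarging $N_0$ and using (9), we obtain $F(v_{k_i},q_i)\ge-2N^{-p}$.

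Since $F(q_i,v_{k_i})\ge0$, Lemma 2(1) gives $\|v_{k_i}-q_i\|\le2/N$. Thus $\|y_{k_i}-q_i\|\le3/N$ for large $N_0$. By Theorem 1(1) and Minkowski's inequality,
$$N^{1/p^*}\varepsilon\le C\|q_{2N}-u\|+6N^{1/p^*-1}\le C .$$
Hence $N\le\max\{N_0,C\varepsilon^{-p^*}\}$. There are no fluctuations when $\varepsilon$ exceeds a constant, and the theorem follows. $\square$

**Remark 1.** These results relate to earlier work as follows.

- Theorem 1(1) is a nonlinear counterpart of the martingale cotype inequality of $L^p$ [23]. The linear exponent is $\max\{p,2\}$. For $p<2$, Example 2 shows that nonlinear retractions require the larger exponent $p'$.
- Feischl and Niederkofler [24] control the increments of nested Galerkin solutions of strongly monotone Lipschitz equations. Their setting differs from (1), where the test direction enters through the nonlinear map $J$.
- Theorem 2 concerns fewer spaces and domains than [10]. Within its setting, it replaces a higher-type rate of metastability by a polynomial fluctuation bound.
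- We do not claim that $\kappa$ is optimal. Algorithm 2 attains the optimal exponent by waiting a very long time between outputs, and it does not reduce the number of evaluations of $S$.

## 4. Application to Common Zero and Fixed Point Problems

Let $D\subseteq X$ be the range of a nonexpansive retraction $P$. Examples are the positive cone and any order interval. Let $S_0:D\to D$ be nonexpansive, and let $B_1$ and $B_2$ be m-accretive. Assume that
$$\mathrm{Sol}:=B_1^{-1}0\cap B_2^{-1}0\cap\operatorname{Fix}(S_0)\ne\emptyset.$$
For fixed $r>0$, put
$$S=\tfrac13\big((I+rB_1)^{-1}+(I+rB_2)^{-1}+S_0P\big).$$

**Corollary 1.** *Under (C1) and (C2), Algorithm 1 with this $S$ converges strongly to the solution of (1) on $\mathrm{Sol}$, with at most $N=\lfloor C(R/\varepsilon)^\kappa\rfloor$ fluctuations of size $\varepsilon$.*

*Moreover, let $g:\mathbb N\to\mathbb N$ be any function, and let $\tilde g^{(N)}$ be the $N$-th iterate of $\tilde g(n)=n+g(n)$. There is $n\le\tilde g^{(N)}(1)$ such that*
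$$\|x_i-x_j\|<\varepsilon,\qquad\forall i,j\in[n,n+g(n)].$$

**Proof.** We use the following lemma of Bruck [25]. In a strictly convex space, if nonexpansive mappings have a common fixed point, then a convex combination of them with positive coefficients fixes exactly their common fixed points. Thus $\operatorname{Fix}(S)=\mathrm{Sol}$, and Theorem 2 applies. One of the $N+1$ intervals $[\tilde g^{(i)}(1),\tilde g^{(i+1)}(1)]$, $0\le i\le N$, contains no fluctuation. $\square$

## 5. Extremal Examples

In both examples, $Y=\ell_p^d$, the anchor is $0$, and $D=[-2,2]^d$. We define half-spaces $H_1,\dots,H_N$, each with a nonexpansive retraction $Q_k$, and put
$$K_k=D\cap H_1\cap\dots\cap H_k,\qquad q_k=Q_{K_k}0.$$

**Example 1** ($p>2$). Let $d=N$ and $H_k=\{y:y_k\ge N^{-1/p}\}$. The retraction $Q_k$ truncates one coordinate, and $q_k=N^{-1/p}(e_1+\dots+e_k)$.

**Example 2** ($p<2$). Let $d=2$ and $\delta=(2N)^{-1/p'}$. Put
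$$q_k=\big((-1)^k\delta,\ 1+k/N\big),\qquad H_k=\{y:\langle q_k,J(y-q_k)\rangle\ge0\}.$$
For real numbers, $Ja+Jb\ge0$ if and only if $a+b\ge0$. Hence $H_k$ is the half-plane $\langle J^{-1}q_k,y-q_k\rangle\ge0$.

For $y\notin H_k$, move $y$ in the direction $q_k$ until it meets $H_k$. The resulting point is $Q_{H_k}y$, so $Q_k=Q_{H_k}$ is nonexpansive by Lemma 2(3). For $l>k$,
$$\langle J^{-1}q_k,q_l-q_k\rangle\ge-2\delta^{p'}+1/N=0.$$
Thus $q_l\in K_l$, and indeed $q_l=Q_{K_l}0$.

In both examples,
$$\|q_k\|\le3,\qquad\|q_{k+1}-q_k\|\ge N^{-1/p^*}. \tag{10}$$
Each $K_k$ is an intersection of nonexpansive retracts and is therefore stable. So the exponent in Theorem 1(1) is optimal.

The examples also give a lower bound for arbitrary methods. A *deterministic method* evaluates $S$ exactly at adaptively chosen points and has no other access to $S$. It produces an infinite sequence of outputs, each after finitely many evaluations. We use an adversary argument in the style of [26].

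**Theorem 4.** *Suppose that the outputs of a deterministic method converge strongly to $Q_{\operatorname{Fix}(S)}0$ for every nonexpansive $S:\ell^p\to\ell^p$ with $\operatorname{dist}(0,\operatorname{Fix}(S))\le4$. Then, for every $N$, there is such an $S$ for which the outputs have at least $N-1$ fluctuations of size $\frac12N^{-1/p^*}$.*

**Proof.** Write the points of $\ell^p$ as $(t,y,y')$, where $t\in\mathbb R$, $y\in Y$, and $y'$ collects the remaining coordinates. Let $P$ be coordinatewise truncation onto $D$. We use mappings
$$S(t,y,y')=\Big(g(t),\ \frac1N\sum_{k=1}^NU_k(t,Py),\ 0\Big).$$
Such a mapping is nonexpansive if $g$ is $\frac12$-Lipschitz and each $U=U_k$ satisfies
$$\|U(t,y)-U(\bar t,\bar y)\|^p\le\|y-\bar y\|^p+\tfrac12|t-\bar t|^p\quad\text{on }\mathbb R\times D. \tag{11}$$

*Step 1: Imposing a constraint in a thin slab.* Fix $t_0\in\mathbb R$ and $\sigma>0$. Let $b$ and $\omega$ be piecewise linear functions of $|t-t_0|/\sigma$. At the arguments $1,2,3,4$, let $b$ take the values $0,b_0,b_0,0$, and let $\omega$ take the values $1,1,0,0$. Both are constant below $1$ and above $4$. Put
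$$U(t,y)=(1-b(t)^p)\big(y+\theta\,\omega(t)(Q_ky-y)\big). \tag{12}$$

Let $M$ bound $\|y\|$ and $\|Q_ky\|$ on $D$. Choose $b_0,\theta\in(0,1)$ such that $pMb_0\le\sigma/2$ and $2M\theta\le\sigma b_0^{p-1}/2$.

Between consecutive breakpoints, either $\omega$ is constant or $b=b_0$. On each such slab, with $\hat b=\max\{b(t),b(\bar t)\}$, we obtain
$$\|U(t,y)-U(\bar t,\bar y)\|\le(1-\hat b^p)\|y-\bar y\|+\tfrac12\hat b^{p-1}|t-\bar t|.$$
Convexity of the $p$-th power gives (11) on the slab. Since (11) is a Lipschitz condition for a norm, it extends along segments to $\mathbb R\times D$.

Note that $U(t,y)=y$ for $|t-t_0|\ge4\sigma$, while $U(t,y)=(1-\theta)y+\theta Q_ky$ for $|t-t_0|\le\sigma$.

*Step 2: Answering the method.* Start with $g=0$, all $U_k(t,y)=y$, and $I_0=(-1,1)$. We keep the Lipschitz constant of $g$ below $1/2$. We also keep $g(t)\ne t$ at the first coordinate of every answered query.

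At the start of stage $k$, let $t_0\in I_{k-1}$ be the fixed point of $g$. Choose $\sigma$ so that $[t_0-4\sigma,t_0+4\sigma]$ lies in $I_{k-1}$ and avoids the first coordinates of all earlier queries. Replace $U_k$ by (12), and put $I_k=(t_0-\sigma,t_0+\sigma)$. No earlier answer changes.

Suppose that a new query has the current fixed point of $g$ as its first coordinate. Before answering, add to $g$ a small positive tent function centered there and vanishing at the first coordinates of all earlier queries. Choose the heights so that the Lipschitz constant stays below $1/2$ and their sum during the stage is at most $\sigma/4$. The fixed point then stays within $\sigma/2$ of $t_0$.

End the stage when the $Y$-component of a new output is within $\frac14N^{-1/p^*}$ of $q_k$.

*Step 3: Every stage ends.* Otherwise, $g$ converges uniformly to a $\frac12$-Lipschitz function with a fixed point $t_\infty\in I_k$. The limiting mapping $S$ agrees with all the answers.

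At $t=t_\infty$, the $Y$-component of $S$ is a convex combination, with positive coefficients, of $Py,Q_1Py,\dots,Q_kPy$. A fixed point $y$ of this component satisfies $\|y-q_k\|\le\|Py-q_k\|$, which forces $y\in D$. Bruck's lemma then gives $y\in K_k$. Hence
$$\operatorname{Fix}(S)=\{t_\infty\}\times K_k\times\{0\},\qquad Q_{\operatorname{Fix}(S)}0=(t_\infty,q_k,0).$$
This point has norm at most $4$, so the outputs converge to it. The stage must therefore end, a contradiction.

After stage $N$, keep $S$ fixed. By (10), the outputs that ended the stages give the required fluctuations. $\square$

## 6. Conclusions

For nonexpansive self-mappings of $L^p$ with a fixed point, where $1<p<\infty$ and $p\ne2$, Algorithm 1 converges with polynomially many fluctuations. The bound does not depend on the mapping, except through $R$, or on the dimension. The same is true of the resolvent curves of m-accretive operators with a zero. For a fixed anchor, the optimal exponent among deterministic methods on $\ell^p$ is $\max\{p,p'\}$.

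We have not determined the exact exponent of Algorithm 1 itself, or the optimal exponent for a nonconstant contraction. Mappings on an arbitrary closed convex subset of $L^p$ are also not covered, because pointwise barycenters may leave such a set.
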